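# SLP: Shell Label-Poisoning Backdoors and Their Limit under Iterated Majority Sanitization of Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Clean-sample backdoor attacks change training labels and leave the features alone. The DLP attack picks these labels with a data-driven score, and it is reported to work at any budget and to survive nearest-neighbor label sanitization. We study how far any selection rule can go when the defender repeats the $k$-nearest-neighbor majority vote until it stabilizes. The data consist of well-separated isotropic Gaussian categories of $n$ points each, in a fixed dimension $d\ge2$.

For $n^{4/(d+4)}(\log n)^{d/(d+4)}\le k=o(n)$, we prove that the critical budget has order $n^{1-1/d}k^{1/d}$. With high probability, every attack below a small multiple of this budget is erased completely. Above a large multiple, relabeling a thin spherical shell makes the sanitizer itself give the target label to the entire category. Linear scores, which DLP's objective favors for linear classifiers, must relabel about half of the category. Thus the shell improves on them by an unbounded factor, and no selection improves on the shell by more than a constant factor.

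## 1 Introduction

A backdoored classifier returns a label of the attacker's choice on certain inputs and behaves normally on the rest. In a clean-sample attack, those inputs occur naturally and only training labels are altered. The semantic attack of Bagdasaryan et al. (2020), for example, relabels a whole category such as green cars.

The paper *DLP: Data-Driven Label-Poisoning Backdoor Attack* replaces the category by the $m$ samples with the highest learned score. On Gaussian data, its selected samples lie next to the decision boundary. On image data, it reports that the attack survives the label sanitization of Paudice et al. (2018). It leaves two problems open: to describe the optimal backdoor samples, and to find a defense.

These findings do not tell us what scoring can ultimately achieve against sanitization. First, the samples that are easiest for a classifier to absorb need not be the ones that survive a vote among neighbors. Second, Paudice et al. allow the vote to be repeated until no label changes. A wrong label can then travel far from where it was planted, so an analysis of one vote is not enough.

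We address both open problems for this repeated vote on separated isotropic Gaussian categories, in fixed dimension and for the range of $k$ in Table 1. Write $m_*=n^{1-1/d}k^{1/d}$, which is $o(n)$.

We make three contributions. First, we construct Shell Label Poisoning (SLP). It relabels $O(m_*)$ samples, after which the sanitizer outputs exactly the training set of a full semantic attack. Second, we prove a matching lower bound. If at most $cm_*$ labels are changed, in any way, the sanitizer outputs exactly the clean training set. Third, we show that every linear selection of at most $(1/2-\varepsilon)n$ samples is erased. Since these results identify the sanitized data, they apply to any learner trained afterward.

Table 1: Budget needed for a category to carry the target label after repeated sanitization, under Assumption 1 and for $n^{4/(d+4)}(\log n)^{d/(d+4)}\le k=o(n)$.

| Selection | Budget | Source |
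|---|:---:|:---:|
| Whole category | $n$ | By definition |
| Linear score | $(1/2+o(1))n$ | Theorem 3 |
| SLP | $O(m_*)$ | Theorem 1 |
| Any selection | $\Omega(m_*)$ | Theorem 2 |

Section 2 discusses earlier work, and Section 3 describes the model and the attack. Section 4 states the results, which Section 5 specializes to the plane. Section 6 concludes. All proofs are in the appendix.

## 2 Related Work

**Label-only backdoors** Besides DLP, Jha et al. (2023) plant backdoors by optimizing which labels to change. Muhamed et al. (2026) compare pointwise scores with the selection of whole poison sets. These works design attacks. Our lower bound covers every selection, at any computational cost.

**Poisoning nearest neighbors** Jia et al. (2022) certify a single nearest-neighbor vote, and Centurion et al. (2023) approximate the best label-flipping attack on such a vote. In our model, counting votes shows that fewer than $k/2$ changed labels are always corrected. Theorem 2 raises this guarantee by a factor of order $(n/k)^{1-1/d}$. We know of no earlier matching bounds for the repeated sanitizer.

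**Dynamic monopolies** A set that converts a whole graph under repeated majority votes is called a dynamic monopoly (Peleg, 2002). Small ones exist in specially built graphs (Berger, 2001), and their size has been studied on tori (Flocchini et al., 2004). A standard tool for undirected graphs is the energy function of Goles & Olivos (1980). It requires symmetry, which the nearest-neighbor graph lacks.

**Motion by curvature** Repeated local voting approximates mean curvature flow (Merriman et al., 1992; Evans, 1993). This connection has been studied on random geometric data (Zhang et al., 2014; Laux & Lelmi, 2023; Bierwirth & Lengler, 2026). Our shell surrounds the self-shrinking sphere, whose instability is well known (Colding & Minicozzi, 2012).

Our lower bound is a discrete counterpart of the clearing-out lemma (Brakke, 1978; Evans & Spruck, 1992). It borrows the kernel of Huisken (1990) and the doubling of variables with a flat penalty (Chen et al., 1991). The new task is to run such an argument on a directed random graph, starting at the scale of one neighborhood, while losing only a constant factor.

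## 3 SLP

The training set has $K$ categories of $n$ points in $\mathbb R^d$. The points of a category share one clean label, and several categories may have the same label. The attacker wants a source category to receive a different label $\widetilde y$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

### 3.1 Threat Model

**Attacker's capacities** The attacker sees all the data, knows the defense, and changes at most $m$ labels once. DLP also lets the attacker control training. Here the defender trains, so the attacker acts only through the labels.

**Defender's procedure** The *neighbors* of a point are the $k$ other training points nearest to it. In each round, all points are updated simultaneously. If more than half of a point's neighbors carry the same label, the point takes that label. Otherwise any rule may be used. This covers the sanitizer of Paudice et al. (2018) at confidence $1/2$, the value in their main experiment.

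### 3.2 Proposed Method

We begin with the intuition, which Lemma 2 makes precise. Let the source category be $\mathcal N(0,I_d)$, and consider a point at distance $\ell$ from the origin. Two effects determine whether most of its neighbors lie inside the sphere of radius $\ell$. The density is higher inside, while curvature leaves more room outside. To first order, the inside wins when
$$2\ell-\frac{d-1}{\ell}>0.$$
The two effects balance at
$$R_*=\sqrt{(d-1)/2}.$$
Points beyond $R_*$ therefore copy labels from farther in, and points within $R_*$ copy labels from farther out. SLP relabels a thin shell around this radius. The new label then spreads in both directions.

**Remark 1.** Repetition is essential. A point is a neighbor of at most $C_dk$ others (Devroye et al., 1996, Chapter 11), and a point that is wrong after a round needs at least $k/2$ wrong neighbors before it. So when neighbors stay within categories, one round multiplies the number of wrong labels by at most $2C_d$.

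## 4 Implementation and Theoretical Results

### 4.1 Implementation

From the source points $X_1,\dots,X_n$, compute the mean $\hat\mu$ and the variance $\hat\sigma^2=(nd)^{-1}\sum_i|X_i-\hat\mu|^2$. SLP gives the label $\widetilde y$ to the $m$ source points with the largest score
$$g(x)=\exp\Big(-\big(|x-\hat\mu|/\hat\sigma-R_*\big)^2\Big).$$
The score depends on neither $m$ nor $k$, and it requires no model training.

### 4.2 Theoretical Results

"With high probability" means with probability tending to one over the features as $n\to\infty$. Define
$$r=(k/n)^{1/d},\qquad \delta=\sqrt{(\log n)/k}.$$
Here $r$ is the scale of a typical neighborhood, $\delta$ is the sampling error of a vote, and $m_*=nr$.

**Assumption 1.** The dimension $d\ge2$ and the number of categories $K$ are fixed. Category $j$ is an i.i.d. sample from $\mathcal N(\mu_j,\sigma^2I_d)$. Distinct means are at least $6\sigma\sqrt{\log n}$ apart.

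**Assumption 2.** We have $r\to0$ and $\delta/r\to0$. Equivalently, $n^{2/(d+2)}(\log n)^{d/(d+2)}\ll k\ll n$.

**Theorem 1 (Attack).** Under Assumptions 1 and 2, there is $C=C(d)$ such that the following holds with high probability. If SLP is run with
$$Cn(r+\delta/r)\le m\le n,$$
then from round $n$ onward every source point has label $\widetilde y$ and every other point has its clean label.

**Theorem 2 (Lower bound).** Under Assumptions 1 and 2, there is $c=c(d)>0$ such that the following holds with high probability. For every way of changing at most $cnr$ labels, all points have their clean labels from round $2n$ onward.

The budget required by Theorem 1 is $o(n)$ throughout Assumption 2. It matches Theorem 2 when $\delta\le r^2$, which gives our main conclusion.

**Corollary 1.** Suppose Assumption 1 holds and $n^{4/(d+4)}(\log n)^{d/(d+4)}\le k=o(n)$. With high probability, both of the following are $\Theta(n^{1-1/d}k^{1/d})$:

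- the least budget that leaves even one wrong label after $2n$ rounds;
- the least budget that gives the whole source category the target label after $2n$ rounds.

Up to its logarithm, the lower end of this range is the classical choice $k\asymp n^{4/(d+4)}$ for nearest-neighbor classification (Hall et al., 2008).

To compare with DLP, call a subset of a category a *linear selection* if it consists of the highest-ranked points under $x\mapsto\langle\beta,x\rangle$ for some $\beta\ne0$. The vector $\beta$ may depend on the data.

**Theorem 3 (Linear scores).** Suppose Assumptions 1 and 2 hold, and fix $\varepsilon\in(0,1/2)$. With high probability, the following holds for every category and every linear selection $S$ in it. Suppose the points relabeled in that category are those of $S$, and they receive label $\widetilde y$. Then from round $2n$ onward:

- if $|S|\le(1/2-\varepsilon)n$, the whole category has its clean label;
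- if $|S|\ge(1/2+\varepsilon)n$, the whole category has label $\widetilde y$.

For a nonzero linear classifier and a loss strictly decreasing in the margin, the $m$ samples minimizing DLP's backdoor risk are those with the largest target margin. Theorem 3 therefore applies to DLP whenever its score realizes that minimizer.

## 5 Planar Example

DLP's synthetic experiment uses $d=2$ and covariance $2I_2$. Keep these parameters and move the means apart so that Assumption 1 holds. Then $\sigma R_*=1$, and SLP selects a thin ring around the unit circle centered at the source mean. In the range of Corollary 1, the critical budget is $\Theta(\sqrt{nk})$.

For instance, if $k=\lceil n^{3/4}\rceil$, then order $n^{7/8}$ labels are necessary and sufficient, while selection near a linear decision boundary needs about $n/2$. The budget $m=\Theta(\sqrt n)$ in DLP's Corollary 1 is too small for any selection, for every $k$ allowed by Assumption 2. These statements follow from the theorems; we ran no simulations.

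## 6 Conclusion

For separated isotropic Gaussian categories and the neighborhood sizes in Corollary 1, a thin shell is an order-optimal backdoor against repeated majority sanitization. Below a constant multiple of its budget, the same sanitizer is a complete defense. The bounds do not match for smaller $k$. Overlapping or anisotropic categories, growing dimension and confidence levels above $1/2$ are not covered, so our results do not contradict DLP's experiments on images.

# Appendix

Sections A.1–A.3 prove the three theorems. Two geometric lemmas are stated where they are first needed and proved in Sections A.4 and A.5.

## A Proofs

With high probability, every point is within $1.45\sigma\sqrt{\log n}$ of its category's mean, because $1.45>\sqrt2$. Distances within a category are then at most $2.9\sigma\sqrt{\log n}$, and distances between categories are at least $3.1\sigma\sqrt{\log n}$. All neighbors therefore lie in the same category. The categories evolve separately, and an unanimous category never changes.

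It suffices to treat one category. By translation and scaling, let $X_1,\dots,X_n$ have law $P=\mathcal N(0,I_d)$, with density $f$. Constants depend only on $d$ unless indicated, and $n$ is sufficiently large. Unnumbered constants $C,c'>0$ may change between occurrences. "Most" means more than half.

### A.1 Proof of Theorem 1

Let $B_i$ be the closed ball centered at $X_i$ whose boundary passes through its $k$-th neighbor. A *quadric* is a set $\{p\le0\}$ or $\{p<0\}$, where $p$ is a polynomial of degree at most two. The *margin* of a set $E$ at $X_i$ is $2P(E\mid B_i)-1$. Put $\varrho(x)=(v_df(x))^{-1/d}$, where $v_d$ is the volume of the unit ball.

**Lemma 1.** There are constants $c_0,C_0>0$ such that, with high probability, the following hold for all $i$.

1. We have $P(B_i)=r^d(1+O(\delta))$. A point drawn from $P(\cdot\mid B_i)$ is at distance at least $c_0r$ from $X_i$ with probability at least $1/2$.
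2. Every quadric with margin at least $C_0\delta$ at $X_i$ contains most neighbors of $X_i$.
3. For fixed $R$, if $|X_i|\le R$, then $B_i$ has radius $r\varrho(X_i)(1+O_R(r))$.

*Proof.* Let $P_n$ be the empirical measure. We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). For a fixed class of finite VC dimension, they give, with high probability,
$$|P_n(E)-P(E)|\le C\sqrt{\max\{P(E),P_n(E)\}\,(\log n)/n}$$
for every member $E$. Apply this to intersections of a ball with a quadric.

Since $P_n(B_i)=(k+1)/n$, we get $P(B_i)=r^d(1+O(\delta))$. The density is bounded, so a ball of radius $c_0r$ has mass at most $r^d/4$ for small $c_0$. This proves part 1.

For each quadric $E$, we have $|P_n(E\cap B_i)-P(E\cap B_i)|=O(\delta r^d)$. Omitting $X_i$ changes a neighbor fraction by $O(1/k)=O(\delta)$. The fraction of neighbors in $E$ is thus $P(E\mid B_i)+O(\delta)$, which proves part 2.

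Finally, $f$ is Lipschitz and bounded below on $\{|x|\le R+1\}$. For $|X_i|\le R$, the radius $t$ of $B_i$ therefore tends to zero uniformly and satisfies $P(B_i)=v_df(X_i)t^d(1+O_R(t))$. Part 3 follows because $\delta\le r$. ∎

We work on this event from now on. Let $\psi(x)=\big||x|-R_*\big|$.

**Lemma 2.**

(a) Fix $R\ge1$. Let $x$ be a sample point with $|x|\le R$, and let $o\in\mathbb R^d$ satisfy $\ell:=|x-o|\ge1/R$. Put
$$\nu=(x-o)/\ell,\qquad F=2\langle x,\nu\rangle-(d-1)/\ell.$$
There is a constant $C_R$ with the following property. If $F\ge C_R(r+\delta/r)$, most neighbors of $x$ are strictly closer to $o$ than $x$ is. If $F\le-C_R(r+\delta/r)$, most are strictly farther.

(b) There is a constant $C_1\ge1$ such that, with $w=C_1(r+\delta/r)$, most neighbors of every sample point $x$ satisfy $\psi<\max\{\psi(x),2w\}$.

The proof is in Section A.4.

**Lemma 3.** Let $h:\mathbb R^d\to\mathbb R$ and $b<b'\le\infty$. Suppose that for each sample point $x$ with $h(x)<b'$, most neighbors satisfy $h<\max\{h(x),b\}$. If at some time all sample points with $h<b$ carry a given label, then all sample points with $h<b'$ carry it $n$ rounds later and forever after.

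*Proof.* Sort the points with $h<b'$ by increasing $h$. Suppose an initial segment containing all points with $h<b$ carries the label. Each point of the segment has most of its neighbors in the segment, and so does the next point in the order. The segment therefore keeps its label and gains a point in each round until the list is exhausted. ∎

Taking $h=\psi$, $b=2w$ and $b'=\infty$ gives:

> **(S)** If all sample points in the shell $\{\psi<2w\}$ carry one label, then the whole category carries it $n$ rounds later and forever after.

We can now prove the theorem. Since $r\sqrt n\to\infty$, with high probability $|\hat\mu|+|\hat\sigma-1|=o(r)$. The estimate $\hat\psi(x)=\big||x-\hat\mu|/\hat\sigma-R_*\big|$ then satisfies
$$|\hat\psi(x)-\psi(x)|\le o(r)(1+\psi(x))$$
uniformly in $x$. Hence every point with $\psi<2w$ has a higher score than every point with $\psi\ge3w$.

The number of points with $\psi<3w$ is binomial with mean $\Theta(nw)\to\infty$, so it is at most $Cnw$ with high probability. For $m\ge Cnw$, SLP relabels the whole shell, and (S) finishes the proof. ∎

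### A.2 Proof of Theorem 2

Put $R_0=R_*+1$. We show that after some round numbered at most $n$, every point with $|x|\le R_0$ has its clean label. This ball contains the shell, so (S) then proves the theorem. The argument is deterministic on the event of Lemma 1, and hence covers all attacks at once.

**Rescaling.** In this section and Section A.5, multiply all coordinates by $1/r$. Define
$$\Omega=\{x:|x|\le3R_0/r\},\qquad a(x)=\frac{\varrho(rx)^2}{2(d+1)}.$$
On $\Omega$, the function $a$ lies between two positive constants and is $Cr$-Lipschitz. By Lemma 1, the neighbors of any sample point in $\Omega$ are within a constant distance $L_0\ge1$ of it.

**Lemma 4.** There are constants $c_2,C_2>0$ with the following property. Let $x\in\Omega$ be a sample point, $\nu$ a unit vector, and $Q$ a symmetric matrix with $Q\nu=0$ and $\|Q\|\le c_2$. Then most neighbors $x+\xi$ satisfy
$$\langle\xi,\nu\rangle+\xi^\top Q\xi\le2a(x)\operatorname{tr}Q+C_2(r+\|Q\|^2).$$

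The proof is in Section A.5. A point that is wrong after a round had at least $k/2$ wrong neighbors before it. For such a point, Lemma 4 supplies a previously wrong neighbor satisfying the inequality.

**Step 1: a potential.** We will choose a large integer $t_0$ and a small $\tau\in(0,1]$, both depending only on $d$. We then choose $c>0$ so that
$$2c\,(2t_0/\tau)^{(d-1)/2}<1/4.\tag{1}$$
The constants $C$ below do not depend on $t_0$, $\tau$ or $c$. Set $t_1=\lfloor\tau/r^2\rfloor$. For $t\ge t_0$, let $D_t$ be the set of wrong points after round $t-t_0+1$.

Choose a maximal subset $\{z_1,\dots,z_N\}$ of $D_{t_0}\cap\Omega$ with pairwise distances greater than $2L_0$. These points have disjoint neighbor sets, each containing at least $k/2$ labels changed by the attacker. Thus
$$N\le2cnr/k=2c\,r^{1-d}.\tag{2}$$
For $y\in\mathbb R^d$, define
$$G_i(y,t)=\Big(\frac{t_0}{t}\Big)^{(d-1)/2}\exp\Big(-\frac{|y-z_i|^2}{4a(z_i)t}\Big),\qquad U(y,t)=\frac{r^2|y|^2}{4R_0^2}+\sum_{i=1}^NG_i(y,t),$$
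and
$$\Phi_t(x,y)=U(y,t)+t^{-5/4}|x-y|^3,\qquad \phi_t=\min\Big\{1,\ \inf_{x\in D_t,\ y\in\mathbb R^d}\Phi_t(x,y)\Big\}.$$
If $t\le t_1$ and $\Phi_t(x,y)<1$, then $|y|<2R_0/r$ and
$$|x-y|<t^{5/12}\le\sqrt t\le1/r.\tag{3}$$
In particular, $x\in\Omega$.

Suppose $x\in D_{t_0}$ and $\Phi_{t_0}(x,y)<1$. By maximality and (3), some $z_i$ is within $2L_0+t_0^{5/12}$ of $y$. Hence $G_i(y,t_0)\ge\exp(-Ct_0^{-1/6})$. For large $t_0$, we obtain
$$\phi_{t_0}\ge3/4.\tag{4}$$

Steps 2–4 prove that, for $t_0<t\le t_1$,
$$\phi_{t-1}\le\phi_t+C\big(t^{-1.11}+r^{0.98}t^{-0.51}\big).\tag{5}$$
This is trivial if $\phi_t=1$. Otherwise the infimum is attained, and we fix a minimizing pair $(x,y)$.

**Step 2: estimates at the minimizer.** Put
$$\zeta_i=|y-z_i|/\sqrt t,\qquad W=1+\sum_iG_i(y,t)e^{\zeta_i}.$$
Since $\sum_iG_i(y,t)\le1$, Hölder's inequality with exponent $p=50d$ gives
$$(W-1)^p\le\sum_iG_i(y,t)e^{p\zeta_i}\le C(t_0/t)^{(d-1)/2}\sum_ie^{-\zeta_i}.$$
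The $z_i$ are separated, so $\sum_ie^{-\zeta_i}\le Ct^{d/2}$. This sum is also at most $N$, and (1)–(2) give $Nt_0^{(d-1)/2}\le r^{1-d}$. Using $r^2t\le1$, we conclude that
$$W\le Ct^{0.01}\qquad\text{and}\qquad W\le C(r^2t)^{-0.01}.\tag{6}$$

Let $|y'-y|\le L_0$ and $t'\in[t-1,t]$. For large $t_0$, we have $G_i(y',t')\le Ce^{\zeta_i/2}G_i(y,t)$. Differentiating the Gaussian gives, for $|\alpha|+2j\le4$,
$$|\partial_y^\alpha\partial_t^jG_i(y',t')|\le Ct^{-|\alpha|/2-j}(1+\zeta_i)^4G_i(y',t').$$
Consequently,
$$\sum_i|\partial_y^\alpha\partial_t^jG_i(y',t')|\le CWt^{-|\alpha|/2-j}.\tag{7}$$

Write $x-y=s\nu$, where $s\ge0$ and $\nu$ is a unit vector, chosen arbitrarily if $s=0$. Let
$$\Pi=I-\nu\nu^\top,\qquad A=\Pi\,\nabla^2U(y,t)\,\Pi,\qquad \gamma=3s^2t^{-5/4}.$$
The function $|\cdot|^3$ is twice continuously differentiable, with Hessian $3s(I+\nu\nu^\top)$ at $s\nu$. The first- and second-order conditions for a minimum in $y$ give
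$$\nabla U(y,t)=\gamma\nu,\qquad A\succeq-3st^{-5/4}\Pi.\tag{8}$$
The quadratic part of $U$ has gradient at most $Cr\le Ct^{-1/2}$ at $y$. Thus (7) yields
$$\gamma\le CWt^{-1/2},\qquad t^{-5/4}s^3=t^{5/8}(\gamma/3)^{3/2}\le CW^{3/2}t^{-1/8}.\tag{9}$$

Because $\Pi$ has rank $d-1$, direct differentiation gives
$$\partial_tG_i-a(z_i)\operatorname{tr}(\Pi\nabla^2G_i\Pi)=\frac{\langle y-z_i,\nu\rangle^2}{4a(z_i)t^2}\,G_i\ge0.$$
By (3), $|a(x)-a(z_i)|\le Cr\sqrt t(1+\zeta_i)$. Also $\|\nabla^2G_i\|\le C(1+\zeta_i^2)G_i/t$, and the quadratic part of $U$ has Hessian $O(r^2)=O(rt^{-1/2})$. Summing over $i$ gives
$$\partial_tU(y,t)\ge a(x)\operatorname{tr}A-CrWt^{-1/2}.\tag{10}$$

**Step 3: moving to a wrong neighbor.** We find $x'\in D_{t-1}$ and $y'$ such that $|y'-y|\le L_0$, $|x'-y'|\le s+L_0$, and
$$\Phi_t(x',y')\le\phi_t+a(x)\operatorname{tr}A+C\big(r\gamma+t^{-5/4}+Wt^{-3/2}\big).\tag{11}$$
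By Taylor's theorem, there is a constant $C_3$ such that
$$|s\nu+\xi|^3\le s^3+3s^2\langle\xi,\nu\rangle+C_3(s+1)\qquad\text{for }|\xi|\le L_0.$$
Put $C_4=C_3/\min_\Omega a$ and $s_0=\max\{L_0,(C_4+3d)/(6c_2)\}$.

*Case 1: $s<s_0$ or $\operatorname{tr}A>C_4st^{-5/4}$.* Lemma 4 with $Q=0$ gives $x'=x+\xi\in D_{t-1}$ with $\langle\xi,\nu\rangle\le C_2r$. Take $y'=y$. Then
$$\Phi_t(x',y')\le\phi_t+C_2r\gamma+C_3(s+1)t^{-5/4}.$$
If $\operatorname{tr}A>C_4st^{-5/4}$, then $C_3st^{-5/4}\le a(x)\operatorname{tr}A$. If $s<s_0$, then (8) gives $C_3st^{-5/4}-a(x)\operatorname{tr}A\le Ct^{-5/4}$. Either way, (11) holds.

*Case 2: $s\ge s_0$ and $\operatorname{tr}A\le C_4st^{-5/4}$.* The trace bound and (8) give $\|A\|\le(C_4+3d)st^{-5/4}$. Hence $Q=A/(2\gamma)$ satisfies
$$\|Q\|\le\frac{C_4+3d}{6s}\le c_2.$$
Let $b=2a(x)\operatorname{tr}Q+C_2(r+\|Q\|^2)$. Lemma 4 gives $x'=x+\xi\in D_{t-1}$ with
$$\langle\xi,\nu\rangle\le\omega:=b-\xi^\top Q\xi.$$
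Since $r\le1/s$ by (3), we have $|\omega|\le C/s$.

Take $y'=y+\Pi\xi$. As $s\ge L_0$, we have $|x'-y'|=s+\langle\xi,\nu\rangle\le s+\omega$, and therefore
$$t^{-5/4}|x'-y'|^3\le t^{-5/4}s^3+\gamma\omega+Ct^{-5/4}.$$
The displacement $\Pi\xi$ is orthogonal to $\nabla U(y,t)$. Taylor's theorem and (7) give
$$U(y',t)\le U(y,t)+\gamma\,\xi^\top Q\xi+CWt^{-3/2}.$$
When we add the last two inequalities, the terms $\xi^\top Q\xi$ cancel and leave $\gamma b$. Finally,
$$\gamma b=a(x)\operatorname{tr}A+C_2r\gamma+C_2\gamma\|Q\|^2,\qquad \gamma\|Q\|^2\le Ct^{-5/4}.$$
This proves (11).

**Step 4: moving back one round.** By (7),
$$U(y',t-1)\le U(y',t)-\partial_tU(y,t)+CWt^{-3/2}.$$
By (9), the cubic penalty increases by
$$\big((t-1)^{-5/4}-t^{-5/4}\big)|x'-y'|^3\le Ct^{-9/4}(s+L_0)^3\le CW^{3/2}t^{-9/8}.$$
Combine these bounds with (9)–(11). The terms $a(x)\operatorname{tr}A$ cancel, and we get
$$\phi_{t-1}\le\Phi_{t-1}(x',y')\le\phi_t+C\big(W^{3/2}t^{-9/8}+rWt^{-1/2}\big).$$
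Apply the first bound in (6) to the first error term, and the second bound to the second. This gives (5).

**Step 5: conclusion.** Summing (5) and using (4),
$$\phi_{t_1}\ge\frac34-C\big(t_0^{-0.11}+\tau^{0.49}\big).$$
Choose $t_0$ and $\tau$ so that the right side is at least $1/2$. If some $x\in D_{t_1}$ had $|x|\le R_0/r$, then (1), (2) and $t_1\ge\tau/(2r^2)$ would give
$$\phi_{t_1}\le\Phi_{t_1}(x,x)\le\frac14+N(t_0/t_1)^{(d-1)/2}<\frac12,$$
a contradiction. The required ball is therefore clean after round $t_1-t_0+1\le r^{-2}\le n$. ∎

### A.3 Proof of Theorem 3

We return to the standard Gaussian coordinates. Let $e=\beta/|\beta|$, and choose $\eta\in(0,1]$ so that $P(\langle x,e\rangle\ge\eta)\ge1/2-\varepsilon/2$. By the VC inequality, with high probability every such halfspace contains more than $(1/2-\varepsilon)n$ sample points. If $|S|\le(1/2-\varepsilon)n$, all points with $\langle x,e\rangle<\eta$ therefore start with the clean label.

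Put $L=2d/\eta$, $o=-Le$ and $h(x)=|x-o|-L$. Then
$$\langle x,e\rangle\le h(x)\le|x|.$$
In particular, all points with $h<\eta$ start clean. We check the hypothesis of Lemma 3 with $b=\eta$ and $b'=R_*+1$.

The set $\{h<b'\}$ lies in a fixed ball, so its sample points have neighborhoods of radius $O_\varepsilon(r)$. If $h(x)<\eta/2$, all neighbors of $x$ have $h<\eta$. If $\eta/2\le h(x)<b'$, then, in the notation of Lemma 2(a),
$$\langle x,\nu\rangle=|x-o|+\langle o,\nu\rangle\ge h(x),\qquad F\ge\eta-(d-1)/L\ge\eta/2.$$
Most neighbors of $x$ thus have a smaller value of $h$.

By Lemma 3, all points with $h<R_*+1$ are clean after $n$ rounds. These include the shell, so (S) proves the first claim. For the second, the complement of $S$ is a linear selection of at most $(1/2-\varepsilon)n$ points. Exchange the roles of the two labels. ∎

### A.4 Proof of Lemma 2

**Part (a).** Draw $Y$ from $P$ conditioned on the neighborhood ball of $x$, and write $Y=x+t\theta$ with $|\theta|=1$. Given $t$, the density of $\theta$ relative to the uniform law is proportional to $e^{-t\langle x,\theta\rangle}$. Below, $\mathbb E$ refers to the uniform law.

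The variable $u=-\langle\theta,\nu\rangle$ has density $p_0(1-u^2)^{(d-3)/2}$ on $(-1,1)$, where $p_0$ is a normalizing constant. Thus $\mathbb E|u|=2p_0/(d-1)$. Also, $|Y-o|<\ell$ exactly when $u>q:=t/(2\ell)$. The margin of this event, conditional on $t$, is
$$M(t)=\frac{\mathbb E\big[e^{-t\langle x,\theta\rangle}\operatorname{sgn}(u-q)\big]}{\mathbb E\,e^{-t\langle x,\theta\rangle}}.$$
Here $t=O_R(r)$ by Lemma 1. Expanding the exponential gives
$$M(t)=t\langle x,\nu\rangle\mathbb E|u|-2p_0q+O_R(t^2)=\frac{p_0}{d-1}\,tF+O_R(t^2).$$
For large $C_R$, the hypothesis on $F$ implies that $M(t)$ has the sign of $F$ and that $|M(t)|\ge c't|F|$. Average over $t$ using Lemma 1(1). The resulting margin has the sign of $F$ and absolute value at least $c'r|F|\ge C_0\delta$. Now apply Lemma 1(2).

**Part (b).** Take $o=0$, so that $\ell=|x|$, which is positive almost surely.

We first locate the neighborhood ball. If $\ell\le R_*+2$, its radius is less than $w$ for large $C_1$. If $\ell>R_*+2$, it cannot meet $\{|y|\le R_*\}$. Otherwise it would contain the unit ball centered at $(R_*+1)x/\ell$, whose mass is a positive constant, contradicting Lemma 1(1).

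Consequently, if $\psi(x)<w$, all neighbors have $\psi<2w$. If $\psi(x)\ge w$, all neighbors lie on the same side of the sphere $\{|y|=R_*\}$ as $x$. It remains to show that most have smaller norm when $\ell\ge R_*+w$, and larger norm when $\ell\le R_*-w$.

With $\lambda=t\ell$, symmetry gives
$$M(t)=\frac{\mathbb E\sinh(\lambda|u|)-2\,\mathbb E[e^{\lambda u}\mathbf 1\{0<u<q\}]}{\mathbb E\cosh(\lambda u)}.\tag{12}$$
We consider three ranges, for a sufficiently large constant $R>R_*+2$.

*Range $\ell>R$.* The neighborhood ball misses the origin, so $t\le\ell$ and $q=\lambda/(2\ell^2)\le1/2$. The subtracted term in (12) is at most $C\lambda e^{\lambda/2}/R^2$. On the other hand,
$$\mathbb E\sinh(\lambda|u|)\ge\Pr(|u|\ge3/4)\sinh(3\lambda/4)\ge c'\lambda e^{\lambda/2}.$$
For large $R$, it follows that
$$M(t)\ge\frac{\mathbb E\sinh(\lambda|u|)}{2\,\mathbb E\cosh(\lambda u)}\ge\frac12\mathbb E\tanh(\lambda|u|)\ge c'\min\{t,1\}.$$
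The middle inequality holds because $\tanh(\lambda|u|)$ and $\cosh(\lambda u)$ both increase with $|u|$, and so are positively correlated. By Lemma 1(1), the averaged margin is at least $c'r$. This exceeds $C_0\delta$ by Assumption 2, so Lemma 1(2) applies.

*Range $\ell<1/R$.* Here $t=O(r)$, $\lambda\le t/R\le1$ and $q\ge tR/2$. For large $n$, the numerator in (12) is at most $2t/R-c'tR$. For large $R$ this is at most $-t$. The denominator is at most $2$, so $M(t)\le-t/2$. The set $\{|y|>\ell\}$ thus has margin at least $c'r\ge C_0\delta$, and Lemma 1(2) applies again.

*Range $1/R\le\ell\le R$.* We have
$$F=2(\ell-R_*)\frac{\ell+R_*}{\ell}.$$
So $F$ has the sign of $\ell-R_*$, and $|F|\ge2\psi(x)\ge2w$. Part (a) applies once $C_1\ge C_R$. ∎

### A.5 Proof of Lemma 4

We use the rescaled coordinates. By Lemma 1, the neighborhood ball of $x$ has a radius $\rho$ between two positive constants, with
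$$\rho^2/(d+1)=2a(x)+O(r).$$
The density varies by a factor $1+O(r)$ on this ball. Replacing the conditional law by the uniform law therefore changes any margin by $O(r)$.

Let $b=2a(x)\operatorname{tr}Q+C_2(r+\|Q\|^2)$, and write $\xi=\xi'+v\nu$ with $\xi'\perp\nu$. The region in the lemma lies below the graph $v=b-\xi'^\top Q\xi'$. Let $\Delta=\{\xi'\perp\nu:|\xi'|\le\rho\}$ be the equatorial disc. A uniform point of $\Delta$ has second moment $\rho^2/(d+1)$ in each direction orthogonal to $\nu$. The signed volume between $\Delta$ and the graph is thus
$$\operatorname{vol}_{d-1}(\Delta)\Big(b-\frac{\rho^2\operatorname{tr}Q}{d+1}\Big)=\operatorname{vol}_{d-1}(\Delta)\big(C_2(r+\|Q\|^2)+O(r)\big).$$

We must discard the part of this volume outside the ball. Given $C_2\ge1$, take $c_2=1/C_2$, and take $n$ large enough that $C_2r\le\sqrt r$. The graph then has absolute height at most $H=C(\|Q\|+\sqrt r)$, with $C$ independent of $C_2$. It can leave the ball only where $\rho^2-|\xi'|^2<H^2$. This part of $\Delta$ has volume $O(H^2)$, so the discarded volume is $O(H^3)=O(r+\|Q\|^2)$.

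The margin of the region is therefore at least
$$(c'C_2-C)(r+\|Q\|^2),$$
with $c'$ and $C$ independent of $C_2$. For large $C_2$, this is at least $C_0r\ge C_0\delta$. The region is a quadric, so Lemma 1(2) completes the proof. ∎
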